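# Averaged Factors and Random Rankings in Collaborative Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matrix factorisation for ranking can be trained by stochastic gradient descent with a fixed learning rate, returning the averages of the user and item factors. We ask which ranking these averages produce in a long run. The factors rotate during training, so their averages tend to zero, but the Area Under the ROC Curve (AUC) ignores scale. We prove that near a regular minimiser $(U_*,V_*)$ of rank $k\ge3$, the rescaled output converges in law to $U_*WV_*^T$, where $W$ is a Wishart matrix with $k$ degrees of freedom. The result holds for small learning rates and up to exponentially long runs, and it gives the limiting expected AUC in closed form. On one explicit family of datasets every iterate has AUC 1 while the average is no better than chance, up to an arbitrarily small margin. On another, averaging turns a rank three model into a rank one model. Aligning the iterates before averaging removes the problem.

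## 1. Introduction

In implicit recommendation, each of $m$ users marks some of $n$ items as relevant, and we want scores which place relevant items first. A common choice is a score matrix $UV^T$ with $U\in\mathbb R^{m\times k}$ and $V\in\mathbb R^{n\times k}$. Dhanjal, Clémençon and Gaudel [1] fit these factors to a smooth surrogate of the AUC. Their algorithm, MFAUC, runs stochastic gradient descent (SGD) with a fixed learning rate $\alpha$ and returns running averages $\bar U,\bar V$, on the strength of the theory of Polyak and Juditsky [2].

That theory concerns an isolated minimiser. Here $(UR,VR)$ is as good as $(U,V)$ for every rotation $R$, and SGD wanders among these equivalent solutions. One therefore expects the averages to shrink to zero. For a squared error that would settle the matter. A ranking, however, depends only on the direction of $\bar U\bar V^T$. Does the right ranking survive?

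We show that in general it does not, and we find what replaces it. For every rank $k\ge3$, the inner product between users and items becomes a random bilinear form with a Wishart law (Theorem 3.3). This happens after order $\alpha^{-2}$ iterations when rows are updated separately, as in MFAUC. It happens after order $\alpha^{-3}$ iterations when each step uses one user and two items, as in Bayesian Personalised Ranking (BPR) [3]. Running longer does not reduce the randomness. The scale matrix of the Wishart law adds a systematic distortion (Theorem 3.4), which can destroy the ranking or collapse its rank (Theorems 5.1 and 5.2).

Section 2 fixes the objective and the algorithms, and Section 3 proves the limit law. Section 4 reviews related work. Section 5 analyses two synthetic datasets, and Section 6 concludes.

**Notation.** The Euclidean or Frobenius norm is $|\cdot|$, the trace norm is $\|\cdot\|_*$, and $\mathbf 1$ is the all ones vector. For $a,b\in\mathbb R^k$ put $a\wedge b=ab^T-ba^T$. For matrices with $k$ columns, $A\wedge B=A^TB-B^TA$ is the sum of these products over rows. The skew-symmetric $k\times k$ matrices form $\mathfrak{so}(k)$. Constants $c,C>0$ may depend on the problem, but not on $\alpha$ or the length of the run.

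## 2. Averaged Matrix Factorisation

### 2.1 The Objective

User $i$ has a nonempty set $\omega_i$ of relevant items with nonempty complement $\bar\omega_i$. A random *triple* consists of a uniform user $i$ and uniform items $p\in\omega_i$, $q\in\bar\omega_i$. Its *margin* is $\gamma_{ipq}=u_i^T(v_p-v_q)$, where $u_i,v_j$ are the rows of $U,V$. Stack the factors as $X=\binom UV$. With uniform item distributions and the identity rank weighting, the objective of [1] is

$$
\theta(X)=\mathcal E(UV^T)+\frac\lambda2\Big(\frac{|U|^2}m+\frac{|V|^2}n\Big),\qquad 
\mathcal E(Z)=\mathbb E_{i,p,q}\,L(Z_{ip}-Z_{iq}).
$$

We take $\lambda>0$. Writing $A=\nabla\mathcal E(UV^T)$, we have $A\mathbf 1=0$ and

$$
\nabla\theta(X)=\mathcal SX,\qquad \mathcal S=\begin{pmatrix}\frac\lambda mI&A\\A^T&\frac\lambda nI\end{pmatrix}.
$$

At a critical point it follows that $U^TU/m=V^TV/n$ and $V^T\mathbf 1=0$. So if $X$ has rank $k$, then so do $U$ and $V$, and $n\ge k+1$.

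**Definition 2.1.** A local minimiser $X_*$ is *regular* if:

- it has rank $k\ge3$;
- $L$ is smooth near each of its margins, with $L'\ne0$ there;
- the kernel of the Hessian of $\theta$ is exactly $\{X_*B:B\in\mathfrak{so}(k)\}$.

The next lemma shows that regularity needs no special structure in the data.

**Lemma 2.1.** *Let $L$ be the logistic loss $\ln(1+e^{-x})$ or the square loss $\frac12(1-x)^2$. Let $Z_*$ minimise $\mathcal E(Z)+\lambda\|Z\|_*/\sqrt{mn}$ and have rank $k\ge3$. For the square loss assume that no margin equals 1. Then $Z_*=U_*V_*^T$ for a regular global minimiser $X_*$ of $\theta$.*

*Proof.* The least penalty among factorisations of $Z$ is $\lambda\|Z\|_*/\sqrt{mn}$, attained by a rescaled singular value decomposition [4]. This gives the global minimiser $X_*$. Optimality of $Z_*$ bounds the spectral norm of $A$ by $\lambda/\sqrt{mn}$, so $\mathcal S\succeq0$.

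In a direction $E=\binom{\dot U}{\dot V}$ the Hessian equals $\nabla^2\mathcal E[\dot Z,\dot Z]+\operatorname{tr}(E^T\mathcal SE)$, where $\dot Z=\dot UV_*^T+U_*\dot V^T$. Suppose this vanishes. Then $\mathcal SE=0$, and $L''>0$ forces each row of $\dot Z$ to be constant. From $\mathcal SE=0$ we get $\dot V^T\mathbf 1=0$, so $\dot Z\mathbf 1=0$ and hence $\dot Z=0$.

The matrix $P=EX_*^T+X_*E^T$ now has zero off-diagonal blocks and satisfies $\mathcal SP=0$. Therefore $P=0$. As $X_*$ has full column rank, $E=X_*B$ with $B$ skew. ∎

### 2.2 Optimisation Algorithms

**Row-wise sampling.** An iteration of MFAUC is a sweep of $\max(m,n)$ steps. Each step updates one user row and one item row, in fixed cyclic orders.

- For $u_i$, draw $\kappa_{\mathcal Y}$ items from each of $\omega_i$ and $\bar\omega_i$. Average $L'(\gamma_{ipq})(v_p-v_q)/m$ over the resulting pairs.
- For $v_j$, draw $\kappa_{\mathcal W}$ users, and for each draw $\kappa_{\mathcal Y}$ items from the side not containing $j$. Average $L'(\gamma_{ijq})u_i/|\omega_i|$ or $-L'(\gamma_{ipj})u_i/|\bar\omega_i|$, according to whether $j\in\omega_i$.

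The row's penalty gradient is added, and the row moves by $-\alpha$ times the result. We take all draws to be uniform and independent, a detail left open in [1].

**Joint sampling.** An iteration draws one triple, as in BPR, and takes a gradient step on $L(\gamma_{ipq})$ plus the whole penalty.

Both schemes have the form $X_{t+1}=F_\alpha(X_t,\xi_t)$, with $\xi_t$ independent, identically distributed and finitely valued. Near a regular minimiser $F$ is smooth in $(\alpha,X)$, and for orthogonal $R$,

$$
F_\alpha(XR,\xi)=F_\alpha(X,\xi)R,\qquad F_\alpha=X-\alpha G(X,\xi)+O(\alpha^2),\qquad \mathbb EG=D\nabla\theta .
$$

The diagonal matrix $D$ counts the updates of each row in a sweep, and $D=I$ for joint sampling. Put

$$
\nu=\alpha^2\ \text{ for row-wise sampling},\qquad \nu=\alpha^3\ \text{ for joint sampling}.
$$

The run starts at time $-T_0$ and returns $\bar X=T^{-1}\sum_{t=0}^{T-1}X_t$, without early stopping. The pseudocode of [1] prints the user index in its averaging weights. We use the uniform average of [2], which its text cites.

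## 3. The Limit Law

Fix a regular minimiser $X_*$. We use two standard results.

**Theorem 3.1 (Stable manifold, [5, Theorem 3.2.1]).** *Through a zero of a smooth vector field there passes a unique local smooth invariant manifold tangent to the stable subspace of the linearisation. Zero eigenvalues are allowed.*

**Theorem 3.2 (Martingale central limit theorem, [6, Corollary 3.1]).** *Consider a triangular array of vector martingale differences. Suppose the sum of conditional covariances converges in probability to a constant matrix, and the sum of fourth moments tends to zero. Then the row sums converge in law to the centred Gaussian with that covariance.*

Replacing $X$ by $D^{-1/2}X$ and $\theta$ by $\theta(D^{1/2}\,\cdot)$ makes the mean update a gradient. This change commutes with averaging and rotation, and preserves the Hessian condition. We use these coordinates in the proofs.

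### 3.1 Separating the Rotation

The space normal to the orbit of $X_*$ is $\mathcal N=\{y:X_*\wedge y=0\}$. The Hessian $H$ is positive definite on it. The map

$$
\mathcal L(B)=X_*\wedge X_*B=X_*^TX_*B+BX_*^TX_*
$$

is invertible on $\mathfrak{so}(k)$. Write the stable manifold of $-\nabla\theta$ at $X_*$ as a graph over $\mathcal N$:

$$
x(y)=X_*+y+X_*K(y,y)+O(|y|^3),
$$

where $K$ is symmetric and bilinear with values in $\mathfrak{so}(k)$. The map $(y,R)\mapsto x(y)R$ is a local diffeomorphism at $(0,I)$. Thus, on a small ball $\mathbb B\subset\mathcal N$ of radius $r$,

$$
F_\alpha(x(y),\xi)=x(y')\rho,\qquad y'=y+\alpha b(y,\xi)+O(\alpha^2),\qquad \rho=I+\alpha\Xi(y,\xi)+O(\alpha^2).
$$

Here $\rho\in SO(k)$, and the expansions also hold for derivatives in $y$. To first order,

$$
-G(x(y),\xi)=dx(y)\,b+x(y)\,\Xi. \tag{1}
$$

The mean of the left side is tangent to the stable manifold. Hence

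$$
\mathbb E\,\Xi(y,\xi)=0\ \text{ for all }y,\qquad \mathbb E\,b(y,\xi)=-Hy+O(|y|^2). \tag{2}
$$

The exact identity in (2) is the reason for this choice of coordinates.

Let $y^+$ be the projection of $y'$ onto $\mathbb B$. Define $Y_{t+1}=Y_t^+$ and $R_{t+1}=\rho(Y_t,\xi_t)R_t$. Then $X_t=x(Y_t)R_t$ until the projection first acts. By (2), for small $r$ and $\alpha$, two points driven by the same $\xi$ satisfy

$$
\mathbb E|y^+-\tilde y^+|\le(1-c\alpha)|y-\tilde y|. \tag{3}
$$

We also take $r$ so small that every $x(y)$ preserves all strict preferences of $X_*$.

The chain $Y$ is Feller on a compact set, so it has an invariant law $\mu$. Let $z=b(0,\xi)$ have covariance $\Sigma$, and put $\Gamma=\int_0^\infty e^{-sH}\Sigma e^{-sH}ds$. Thus $H\Gamma+\Gamma H=\Sigma$.

**Lemma 3.1.** *There are $c_0>0$ and a neighbourhood of $X_*$ with the following property. Start there, let $\alpha\to0$, and suppose*

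$$
T_0\ge\frac{\ln(1/\alpha)}{c_0\alpha},\qquad T_0+T\le e^{c_0/\alpha}. \tag{4}
$$

*Then with probability tending to one the projection never acts. Moreover $\mathbb E|Y_t|^4\le C\alpha^2$ for $t\ge0$, and if $\alpha T\to\infty$ then $(\alpha T)^{-1}\sum_{0\le t<T}Y_t^{\otimes2}\to\Gamma$ in $L^1$. The last two claims also hold when $Y_0=0$ or $Y_0\sim\mu$.*

*Proof.* We have $|y^+|^2\le|y|^2+2\alpha\langle y,b\rangle+C\alpha^2$. Let $\Phi(y)=e^{\varepsilon|y|^2/\alpha}$. For small fixed $\varepsilon$, Hoeffding's lemma and (2) give $\mathbb E\Phi(y^+)\le e^{C\alpha}\Phi(y)^{1-c\alpha}$. By Jensen's inequality,

$$
\ln\mathbb E\Phi(Y_{t+1})\le(1-c\alpha)\ln\mathbb E\Phi(Y_t)+C\alpha .
$$

This proves the moment bounds. The projection acts only if $|Y_t|\ge r/2$. From a start with $|y|\le r/4$, that event has probability at most $Ce^{-3\varepsilon r^2/(16\alpha)}$ at each time. A union bound gives the first claim.

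The projection moves a point by at most $C\alpha|y|^2$. Therefore

$$
Y_{t+1}=Y_t-\alpha HY_t+\alpha\zeta_t+O(\alpha^2+\alpha|Y_t|^2), \tag{5}
$$

where $\zeta_t=z(\xi_t)+O(|Y_t|)$ is a martingale difference. Up to a martingale difference of $L^2$ size $O(\alpha^{3/2})$ and an error of $L^1$ size $O(\alpha^{5/2})$,

$$
Y_{t+1}^{\otimes2}-Y_t^{\otimes2}=-\alpha(HY_t^{\otimes2}+Y_t^{\otimes2}H)+\alpha^2\Sigma .
$$

Sum over $t$, divide by $\alpha^2T$, and invert the map $B\mapsto HB+BH$. ∎

From now on all runs start in this neighbourhood and satisfy (4). We next show that the noise generates every infinitesimal rotation. Put $\Psi(y)=\alpha^2\nu^{-1}\,\mathbb E[\Xi(y,\xi)\otimes\Xi(y,\xi)]$, a Kronecker product, and $\Xi_t=\Xi(Y_t,\xi_t)$.

**Lemma 3.2.** *We have $\mathbb E|\alpha\Xi_t|^4\le C\nu^2$ for $t\ge0$, and $\int|\Psi|\,d\mu\le C$. There is a random matrix $\Xi_*$, whose support spans $\mathfrak{so}(k)$, such that $\int\Psi\,d\mu\to\mathbb E[\Xi_*\otimes\Xi_*]$. If $\alpha T\to\infty$, then $T^{-1}\sum_{0\le t<T}\Psi(Y_t)$ has the same limit in $L^1$.*

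*Proof.* For row-wise sampling take $\Xi_*=\Xi(0,\xi)$. The bounds and limits follow from Lemma 3.1. By (1),

$$
\mathcal L(\Xi_*)=-X_*\wedge G(X_*,\xi). \tag{6}
$$

The right side is a sum of independent centred terms, one per row update. Its span therefore contains the values of each term. If an update of $v_j$ draws the same user $i$ and the same partner item throughout, its term is a nonzero multiple of $v_j\wedge u_i$. These products span $\mathfrak{so}(k)$ because $U_*$ and $V_*$ have rank $k$.

For joint sampling, $G$ is the gradient of a rotation invariant function, so $X\wedge G=0$. Take the product of (1) with $x(y)$, and use

$$
x(y)\wedge dx(y)\,b=y\wedge b+2\mathcal LK(y,b)+O(|y|^2|b|). \tag{7}
$$

We obtain $z=-G(X_*,\xi)$ and $\Xi(y,\xi)=\Theta(y,z)+O(|y|^2)$, where

$$
\mathcal L\Theta(y,z)=-y\wedge z-2\mathcal LK(y,z).
$$

Lemma 3.1 gives the bounds and limits with $\Xi_*=\Theta(\eta,z)$, where $\eta\sim N(0,\Gamma)$ is independent of $z$.

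Let $\mathcal Z$ be the span of the values of $z$. It lies in the range of $\Gamma$. As $K$ is symmetric, the span of $\mathcal L\Xi_*$ contains $\mathcal L(\Theta(z_2,z_1)-\Theta(z_1,z_2))=2z_1\wedge z_2$ for all $z_1,z_2\in\mathcal Z$.

Take linear combinations of differences between gradients for triples of one user $i$. These elements of $\mathcal Z$ have user block supported on row $i$ and item block $wu_i^T$. Here $w$ ranges over the span $E_i$ of the differences of the vectors $L'(\gamma_{ipq})(e_p-e_q)$. Those vectors span $\mathbf 1^\perp$, so $\dim E_i\ge n-2$. Since $n\ge4$, two subspaces $E_i,E_{i'}$ of $\mathbf 1^\perp$ cannot be orthogonal. For $i\ne i'$ the product $z_1\wedge z_2$ is $\langle w,w'\rangle\,u_i\wedge u_{i'}$. Such products span $\mathfrak{so}(k)$. ∎

### 3.2 A Poisson Equation

The average we study tends to zero, so we need errors which are small relative to it. We obtain them from a Poisson equation.

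Let $\pi$ be an orthogonal representation of $SO(k)$ with no nonzero fixed vector. For a matrix-valued function $h$ on $\mathbb B$, write $\|h\|$ for its supremum norm and $[h]$ for its Lipschitz constant. Define

$$
\mathcal Ph(y)=\mathbb E[h(y^+)\pi(\rho(y,\xi))].
$$

**Lemma 3.3.** *For small $\alpha$ and Lipschitz $f$, the equation $h-\mathcal Ph=f$ has a unique Lipschitz solution $h=\mathcal Gf$. It satisfies*

$$
[h]\le C\big(\alpha\|h\|+[f]/\alpha\big),\qquad \|h\|\le C\Big(\nu^{-1}\!\int|f|\,d\mu+\nu^{-1/2}[f]\Big), \tag{8}
$$

*and*

$$
\sum_{t=0}^{T-1}f(Y_t)\pi(R_t)=h(0)\sum_{t=0}^{T-1}\alpha\,d\pi(\Xi_t)\pi(R_t)+O_{L^2}\Big(\|h\|(1+\alpha^2\sqrt T)+[f]\sqrt T\Big). \tag{9}
$$

*Proof.* By (2), $\mathbb E\pi(\rho)=I+O(\alpha^2)$ in $C^1$. With $\tilde\rho=\rho(\tilde y,\xi)$, write $\mathcal Ph(y)-\mathcal Ph(\tilde y)$ as

$$
\mathbb E\big[(h(y^+)-h(\tilde y^+))\pi(\rho)\big]+\mathbb E\big[(h(\tilde y^+)-h(\tilde y))(\pi(\rho)-\pi(\tilde\rho))\big]+h(\tilde y)\,\mathbb E[\pi(\rho)-\pi(\tilde\rho)].
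$$

With (3) this gives

$$
[\mathcal Ph]\le(1-c\alpha)[h]+C\alpha^2\|h\|,\qquad\|\mathcal Ph\|\le\|h\|. \tag{10}
$$

Suppose $h$ is Lipschitz and $h=f+s\mathcal Ph$ with $0\le s\le1$. The first bound in (8) follows from (10), and it implies $\|h\|\le2|h(0)|+C[f]/\alpha$. It also shows that the centred increment satisfies

$$
\Delta:=h(y^+)\pi(\rho)-\mathcal Ph(y)=\alpha h(0)\,d\pi(\Xi(y,\xi))+O(\alpha^2\|h\|+[f]). \tag{11}
$$

Since $\pi(\rho)$ is orthogonal, $\mu$ is invariant and $|\mathcal Ph|\ge|h-f|$,

$$
\int\mathbb E|\Delta|^2d\mu=\int\big(|h|^2-|\mathcal Ph|^2\big)d\mu\le2\|h\|\int|f|\,d\mu .
$$

No nonzero vector is annihilated by all of $d\pi(\mathfrak{so}(k))$. By Lemma 3.2, the main term in (11) therefore has mean square at least $c\nu|h(0)|^2$ under $\mu$. Combining these estimates,

$$
c\nu\|h\|^2\le C\|h\|\int|f|\,d\mu+C\alpha^4\|h\|^2+C[f]^2 .
$$

As $\alpha^4=o(\nu)$, the second bound in (8) follows, uniformly in $s$.

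For $s<1$ the series $\sum_ts^t\mathcal P^tf$ is a Lipschitz solution, by (10). The Arzelà–Ascoli theorem gives a solution at $s=1$, and (8) with $f=0$ gives uniqueness.

Finally, the left side of (9) telescopes to $\sum_t\Delta_t\pi(R_t)+O(\|h\|)$. The error in (11) is conditionally centred, so its contributions are orthogonal in $L^2$. ∎

For $\pi(R)=R$, all solutions are close to left multiples of a single one. Put $\chi=\mathcal GI$ and $\chi_0=\chi(0)$.

**Lemma 3.4.** *We have $c\alpha^{-2}\le|\chi_0|\le\|\chi\|\le2|\chi_0|\le C/\nu$. For every Lipschitz $f$,*

$$
\|\mathcal Gf-f(0)\chi\|\le C\sqrt\alpha\,[f]\,|\chi_0|.
$$

*Proof.* The upper bounds follow from (8). The lower bound follows from

$$
I=\chi(0)-\mathcal P\chi(0)=O(\alpha[\chi]+\alpha^2\|\chi\|)=O(\alpha^2\|\chi\|).
$$

The operator $\mathcal G$ commutes with left multiplication by constants. So it suffices to bound the finite number $\Lambda=\sup\|\mathcal Gf\|$, taken over row-valued $f$ with $f(0)=0$ and $[f]\le1$.

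Let $t_1=\lceil\alpha^{-3/2}\rceil$ and $f_1=\mathcal P^{t_1}f$. Lemma 3.1 gives $|f_1(0)|\le C\sqrt\alpha$, and iterating (10) gives $[f_1]\le C\alpha$. By uniqueness,

$$
\mathcal Gf=\sum_{t<t_1}\mathcal P^tf+f_1(0)\chi+\mathcal G(f_1-f_1(0)).
$$

Thus $\Lambda\le Ct_1+C\sqrt\alpha|\chi_0|+C\alpha\Lambda$. Since $t_1\le C\sqrt\alpha|\chi_0|$, the claim follows. ∎

### 3.3 The Returned Model

The matrix $Q=\mathbb E[\Xi_*\Xi_*^T]$ is positive definite by Lemma 3.2. Define a number $a_\alpha>0$ and a matrix $M_\alpha\succeq0$ of trace one by

$$
a_\alpha M_\alpha=\frac\nu k\,\chi_0Q\chi_0^T .
$$

Both are deterministic and independent of $T$, and $a_\alpha\le C/\nu$. We can now state the main result.

**Theorem 3.3.** *Let $X_*$ be regular and use either sampling scheme. Let $\alpha\to0$ and $\nu T\to\infty$, subject to (4). With probability tending to one, every iterate preserves all strict preferences of $X_*$. However, $\bar X\to0$ in probability. Along any sequence on which $M_\alpha\to M$,*

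$$
\sqrt{T/a_\alpha}\;\bar X\ \Rightarrow\ X_*M^{1/2}N,
$$

*where $N$ is a $k\times k$ matrix of independent standard Gaussians. In particular*

$$
\frac T{a_\alpha}\,\bar U\bar V^T\ \Rightarrow\ U_*WV_*^T,
$$

*where $W=M^{1/2}NN^TM^{1/2}$ is Wishart with $k$ degrees of freedom and scale $M$.*

*Proof.* The first claim follows from Lemma 3.1, which also lets us replace $X_t$ by $x(Y_t)R_t$. Put $N_T=(\nu T)^{-1/2}\sum_{t<T}\alpha\Xi_tR_t$, which is bounded in $L^2$. Apply (9) with $f=x$, and then Lemma 3.4:

$$
\frac{\sqrt{T/\nu}}{|\chi_0|}\,\bar X=X_*\frac{\chi_0}{|\chi_0|}N_T+O_{L^2}\big((\nu T)^{-1/2}+\sqrt\alpha\big).
$$

Since $a_\alpha\asymp\nu|\chi_0|^2$, it remains to prove $N_T\Rightarrow(Q/k)^{1/2}N$.

The fourth moments of the increments of $N_T$ sum to $O(1/T)$. Their conditional Kronecker squares sum to

$$
\frac1T\sum_{t<T}\Psi(Y_t)(R_t\otimes R_t). \tag{12}
$$

For $k\ge3$, only scalar matrices commute with $SO(k)$. Hence $R\otimes R=\Pi\oplus\pi(R)$, where $\Pi$ projects onto the vectorised identity and $\pi$ has no nonzero fixed vector.

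We have $\int|\Psi|\,d\mu\le C$ and $[\Psi]\le C\alpha^2/\nu\le C\nu^{-1/2}$. So the Poisson solution for the $\pi$ part of $\Psi$ has norm $O(1/\nu)$. By (9), this part contributes $O_{L^2}((\nu T)^{-1/2})$ to (12).

The remaining part tends to $\mathbb E[\Xi_*\otimes\Xi_*]\Pi$ by Lemma 3.2. This assigns covariance $Q_{ab}\delta_{cd}/k$ to the entries $(a,c)$ and $(b,d)$ of $N_T$. Theorem 3.2 completes the proof. ∎

The mechanism needs $k\ge3$: an average of plane rotations is a multiple of a rotation, which preserves rankings.

To identify $M$, define $J$ by $\mathbb E\rho(0,\xi)=I+\alpha^2J+O(\alpha^3)$.

**Theorem 3.4.** *If $J$ is invertible, then $M_\alpha$ converges to a positive definite matrix $M\propto J^{-1}QJ^{-T}$. If $J$ is singular, then every limit $M$ has its range in $\ker J$. Furthermore:*

1. *For row-wise sampling, $J+J^T=-Q$, so $J$ is always invertible.*
2. *For joint sampling, $J$ is skew, so it is always singular for odd $k$. It is given by $\mathcal L(J)=\mathbb E[\eta\wedge H\eta]$ with $\eta\sim N(0,\Gamma)$.*

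*Proof.* Write $\mathcal PI=I+\alpha^2J_\alpha$, where $J_\alpha(0)=J+O(\alpha)$ and $[J_\alpha]\le C$. Then $\mathcal GJ_\alpha=-\alpha^{-2}I$, and Lemma 3.4 gives

$$
J\chi_0=-\alpha^{-2}I+O(\sqrt\alpha\,|\chi_0|).
$$

If $J$ is invertible, then $\alpha^2\chi_0\to-J^{-1}$. Otherwise, multiplying by a left null vector of $J$ shows $\alpha^{-2}\le C\sqrt\alpha|\chi_0|$. Then $J\chi_0/|\chi_0|\to0$, and so $JM_\alpha\to0$.

The $\alpha^2$ term of $\rho\rho^T=I$ gives claim 1. For claim 2, expanding $X_*+\alpha z=x(y')\rho$ gives $\rho=I-\alpha^2K(z,z)+O(\alpha^3)$. Since $\Sigma=H\Gamma+\Gamma H$, we obtain $J=-2\,\mathbb EK(\eta,H\eta)$. Also $x(y)\wedge\nabla\theta(x(y))=0$, so (1), (2) and (7) give $y\wedge Hy=-2\mathcal LK(y,Hy)$. ∎

**Corollary 3.1.** *In Theorem 3.3, suppose the vectors $M^{1/2}u_i$ and $M^{1/2}(v_p-v_q)$, formed at $X_*$, are nonzero and make an angle $\vartheta_{ipq}$. Then*

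$$
\mathbb P(\text{the output ranks $p$ above $q$ for user $i$})\ \to\ \mathsf F_k(\sqrt k\cot\vartheta_{ipq}),
$$

*where $\mathsf F_k$ is Student's distribution function with $k$ degrees of freedom. When this applies to all triples, its mean over triples is the limiting expected AUC.*

*Proof.* The limiting margin is a positive multiple of $|g|^2\cos\vartheta+\langle g,g'\rangle\sin\vartheta$, with $g,g'$ independent standard Gaussians in $\mathbb R^k$. It has no atom at zero, and $\sqrt k\langle g,g'\rangle/|g|^2$ has Student's law. ∎

Under row-wise sampling, therefore, both orders of $p$ and $q$ keep a positive probability whenever $u_i$ and $v_p-v_q$ are linearly independent.

The failure is easy to avoid. Let $O_t$ be the orthogonal polar factor of $X_t^TX_0$, and return $\tilde X=T^{-1}\sum_{t<T}X_tO_t$. This Procrustes alignment costs $O((m+n)k^2)$ per iteration.

**Proposition 3.1.** *Under (4), with $T\ge1/\alpha$, we have $|\tilde U\tilde V^T-U_*V_*^T|=O_P(T^{-1/2}+\alpha)$.*

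*Proof.* Let $\bar Y$ be the average of the $Y_t$. Summing (5) gives $\mathbb E|\bar Y|\le C(T^{-1/2}+\alpha)$. For small $r$, equivariance of the polar factor gives $X_tO_t=\psi(Y_t,Y_0)R_0$, where $\psi$ is smooth and $\psi(y,y_0)$ is a rotation of $x(y)$. Taylor's formula around $\bar Y$ then gives $\tilde X=\psi(\bar Y,Y_0)R_0+O_P(\alpha)$. The first term has the same scores as $x(\bar Y)$. ∎

## 4. Related Work

Averaging at an isolated minimiser is treated in [2], and for fixed learning rates by Dieuleveut, Durmus and Bach [7]. The closest result for non-isolated minimisers is due to Dereich and Kassing [8]. They prove a central limit theorem on the event that the iterates converge to a point of the minimising manifold, typically with rates $t^{-\gamma}$ for $3/4<\gamma<1$. There the average approaches the manifold. In our setting it leaves the manifold for the origin.

Motion along a manifold of minimisers has been studied by Katzenberger [9] and by Li, Wang and Arora [10], who obtain diffusion limits over order $\alpha^{-2}$ steps. Pashakhanloo and Koulakov [11] derive rotational diffusion at rate $\alpha^3$ in a linear autoencoder, using a continuous-time approximation and simulations. Both of our time scales come from these works. They do not give the law of the normalised average. That average can be exponentially small in $1/\alpha$, so an approximation of the path with error $o(1)$ does not determine its direction.

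Central limit theorems for a fixed compact group extension of a dynamical system are known [12]. The martingale approximation goes back to Gordin [13], and (10) is an inequality of Doeblin–Fortet type. The additional work here is to make the estimates uniform while the noise in the group vanishes, and to verify non-degeneracy for the actual sampling schemes.

The remedy in Proposition 3.1 is not a new idea. Procrustes alignment is used for posterior samples in factor analysis [14], and Tripuraneni et al. [15] average SGD intrinsically on manifolds.

## 5. Synthetic Datasets

We now work out the limit on two families of data, using the square loss. All margins will be below 1, so the conclusions also hold for the square hinge loss.

Let $S_{ij}=1$ for $j\in\omega_i$ and $S_{ij}=-1$ otherwise, and suppose $S\mathbf 1=0$. If $Z\mathbf 1=0$, expanding the square gives

$$
\mathcal E(Z)=\frac{|Z|^2}{mn}+\frac1m\sum_i(1-\bar z_i)^2-\frac12,\qquad \bar z_i=\frac1n\sum_jS_{ij}Z_{ij}.
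$$

Write the singular value decomposition as $S=\sum_a\sigma_a\mathsf u_a\mathsf v_a^T$, with $|\mathsf u_a|^2=m$ and $|\mathsf v_a|^2=n$. Thus $\sum_a\sigma_a^2=1$. For a threshold $\tau>0$ put

$$
\beta^{-1}=1+\sum_a\sigma_a(\sigma_a-\tau)_+,\qquad s_a=\beta(\sigma_a-\tau)_+,\qquad Z_*=\sum_as_a\mathsf u_a\mathsf v_a^T. \tag{13}
$$

Suppose the $\bar z_i$ of $Z_*$ are all equal. Then they equal $1-\beta$, and

$$
-\nabla\mathcal E(Z_*)=\frac{2\beta}{mn}\sum_a\min(\sigma_a,\tau)\,\mathsf u_a\mathsf v_a^T.
$$

This is the optimality condition of the convex problem in Lemma 2.1 with $\lambda=2\beta\tau$. The factors have columns $\sqrt{s_a}\,\mathsf u_a$ and $\sqrt{s_a}\,\mathsf v_a$, for $s_a>0$.

### 5.1 From Perfect Ranking to Chance

**Theorem 5.1.** *Fix $\varepsilon>0$ and the subsample sizes $\kappa_{\mathcal W},\kappa_{\mathcal Y}$. There are a dataset, $\lambda$, $k$ and a regular global minimiser with the following property. Under row-wise sampling in the regime of Theorem 3.3, all iterates have empirical AUC 1 with probability tending to one, while*

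$$
\limsup\ \mathbb E\,\mathrm{AUC}(\bar U\bar V^T)\le\tfrac12+\varepsilon .
$$

*Proof.* Fix distinct rationals $\delta_1,\dots,\delta_d$ with sum zero and $|\delta_a|\le\delta\le1/4$. Split the items into $d$ equal genres, with $n$ large and suitably divisible. The rows of $S$ are all sign vectors whose genre means are a permutation of $(\delta_a)$, each repeated $n$ times. Let $\bar S_{ij}$ be the mean of row $i$ over the genre of $j$. In this proof constants do not depend on $n$.

*The minimiser.* The permutations preserving the genre partition act transitively on the distinct rows. A matrix commuting with them is scalar on two subspaces of $\mathbf 1^\perp$: the vectors constant on genres, and the vectors summing to zero in each genre. So $S$ has singular values $\sigma_1\asymp1$ and $\sigma_2\asymp n^{-1/2}$, with multiplicities $d-1$ and $n-d$. Call these blocks 1 and 2.

Take $\tau=\sigma_2/2$ in (13). Then $k=n-1$, $\beta\in[1/2,2/3]$, and

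$$
Z_*=\beta(1-\tau/\sigma_1)\bar S+\tfrac\beta2(S-\bar S).
$$

All margins lie in $[\beta(1-\delta),\beta(1+\delta)]\subset[3/8,5/6]$. Hence $X_*$ is regular and has AUC 1. Every row of $U_*$ or $V_*$ has squared norm $(d-1)s_1\asymp1$ in block 1 and $(n-d)s_2\asymp\sqrt n$ in block 2.

*The scale matrix.* The $\alpha^2$ term of $F_\alpha(X_*,\xi)$ has mean zero, since each of its summands applies the derivative of one update to an earlier, independent, centred update. Hence $J$ and $Q$ depend only on the stable manifold and the law of $G(X_*,\xi)$, and not on the sweep order. Because $n$ divides $m$, both objects respect the symmetries of the data. So $J$ and $Q$ are scalar on each block. Theorem 3.4 gives $J=-Q/2$ and $M\propto Q^{-1}$.

Let $Q_1,Q_2$ be the two eigenvalues of $Q$. In the rescaled coordinates, $\mathcal L$ multiplies entry $(a,b)$ by $m'(s_a+s_b)$, where $m'=m+n^2/m$. Up to sign, the right side of (6) has $2m$ independent centred terms. Each is an average of $L'\,u_i\wedge(v_p-v_q)/m$ or of $\pm2L'\,v_j\wedge u_i/m$. The block 1 rows of each term have norm at most $Cn^{1/4}/m$. Therefore

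$$
Q_1\le\frac{C\sqrt n}{m\,m'^2}.
$$

To bound $Q_2$ from below, keep only the user terms and the entries within block 2. Such a term is $(u\wedge g)/m$. Here $u$ and $g$ are the block 2 parts of $u_i$ and $V_*^Tw$, and $w$ is the sampled average of $L'(\gamma_{ipq})(e_p-e_q)$.

The vector $w$ has at most $2\kappa_{\mathcal Y}$ nonzero entries. Its $\ell_1$ norm lies in $[1/3,2]$, because $-1\le L'\le-1/6$. Removing its genre means lowers $|w|^2$ by $O(1/n)$, so $|g|^2\ge cns_2\ge c\sqrt n$. Also $\langle u,g\rangle=\frac\beta2\sum_j(S-\bar S)_{ij}w_j=O(1)$. Thus $|u\wedge g|^2\ge cn$, and

$$
(n-d)\,Q_2\ge\frac{cn}{m\,(2m's_2)^2},\qquad\text{so}\qquad Q_2\ge\frac{cn}{m\,m'^2}.
$$

Up to scale, then, $M=\operatorname{diag}(\varrho I,I)$ with $\varrho\ge c\sqrt n$.

*The ranking.* With this scaling, $M^{1/2}u_i$ and $M^{1/2}(v_p-v_q)$ have squared norms $O(\varrho)$. Their inner product is

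$$
\varrho\,\beta(1-\tau/\sigma_1)(\bar S_{ip}-\bar S_{iq})+O(1).
$$

If $\bar S_{ip}<\bar S_{iq}$, then $\cos\vartheta_{ipq}\le-c$ for large $n$. By Corollary 3.1, the limiting probability of ordering this pair correctly tends to zero as $n\to\infty$. The remaining triples have total weight

$$
\sum_{\delta_a\ge\delta_b}\frac{(1+\delta_a)(1-\delta_b)}{d^2}\le(1+\delta)^2\,\frac{d+1}{2d}.
$$

Choose $d$ large, $\delta$ small, and then $n$ large. ∎

In this example the genre directions rotate slowly, so they dominate the average although they predict almost nothing.

Randomness alone also costs accuracy. With a single genre, so that users like all possible halves of $n\ge4$ items, symmetry gives $M\propto I$ and $\cos^2\vartheta=2/n$. The limiting expected AUC is then $\mathsf F_{n-1}\big(\sqrt{2(n-1)/(n-2)}\big)$. This equals $\frac34+\frac1{2\pi}\approx0.909$ for $n=4$ and tends to about $0.921$.

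### 5.2 Collapse to Rank One

**Theorem 5.2.** *There are a dataset and $\lambda$ with a regular global minimiser of rank $k=3$ such that, under joint sampling in the regime of Theorem 3.3, $\bar U\bar V^T/|\bar U\bar V^T|$ converges in probability to a fixed matrix of rank one.*

*Proof.* A nonzero skew $3\times3$ matrix has a one-dimensional kernel. By Theorems 3.3 and 3.4 it is enough to find data with $J\ne0$.

*The data.* Take three classes of users and four classes of items, each of size $\ell$, a large multiple of 16. Label the user classes by

$$
\varphi\in\tfrac18\{(3,4,0),\ (-4,3,0),\ (0,0,5)\}.
$$

Label the item classes by the four vectors $\epsilon_a\in\{\pm1\}^3$ whose entries have product 1. Make block $(\varphi,a)$ of $S$ a circulant sign matrix with mean $w_a=\varphi^T\epsilon_a$ and all other eigenvalues $o(\ell)$. A random first row with the prescribed sum achieves this, by Hoeffding's inequality for sampling without replacement.

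Then $S\mathbf 1=0$, three singular values equal $\sigma_1=5/(8\sqrt3)$, and the others are $o(1)$. Take $\tau=\sigma_1/2$. The three vectors $\varphi$ have equal length, so (13) applies. It gives scores $t\,w_a$ with $t=\beta/2\le1/2$, so all margins are below 1. The factors are $v_j=\sqrt s\,\epsilon_a$ and $u_i=\sqrt s\,\varphi/\sigma_1$, with $s=t\sigma_1$.

*Reduction to single rows.* Regard $H,\Sigma,\Gamma$ as matrices of $3\times3$ blocks indexed by the rows of $X$. By Theorem 3.4, $\mathcal L(J)$ is the sum of the diagonal blocks of $\Gamma H-H\Gamma$.

Let $H_0$ be the block diagonal of $H$. Let $\Sigma_0$ be the block diagonal of the second moment of $\nabla_XL(\gamma_{ipq})$. A triple involves one given row with probability $O(\ell^{-1})$, and two given rows with probability $O(\ell^{-2})$. Hence $|H-H_0|+|\Sigma-\Sigma_0|=O(1/\ell)$. Since $H_0\succeq(c/\ell)I$, the solution of $H_0\Gamma_0+\Gamma_0H_0=\Sigma_0$ has bounded spectral norm.

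Put $E=\Gamma-\Gamma_0$. Working in an eigenbasis of $H\succeq0$ shows

$$
|EH-HE|\le|EH+HE|=O(1/\ell).
$$

There are $7\ell$ diagonal blocks. So $\mathcal L(J)$ is the sum of the blocks of $\Gamma_0H_0-H_0\Gamma_0$, up to an error $O(\ell^{-1/2})$.

*The single rows.* Each item block of $H_0$ is $(2s+\lambda)I/n$ and contributes nothing. A user block is $((2s+\lambda)I+2s\varphi\varphi^T)/m$. It contributes $c_1(\Sigma_i\varphi)\wedge\varphi$, where $\Sigma_i$ is its block of $\Sigma_0$ and $c_1>0$ is the same for all users and all $\ell$. With $x_{ab}=w_a-w_b$,

$$
\begin{aligned}
m\Sigma_i\varphi&=\frac s{16}\sum_{a,b}(1+w_a)(1-w_b)(1-tx_{ab})^2\,x_{ab}\,(\epsilon_a-\epsilon_b)\\
&=\frac s8\sum_a\epsilon_a\sum_bx_{ab}\big[(1-w_aw_b)(1+t^2x_{ab}^2)-2tx_{ab}^2\big].
\end{aligned}
$$

For each user, $\sum_b w_b=\sum_b w_b^3=0$ and $\sum_b w_b^2=25/16$. The inner sum is therefore a multiple of $w_a$ plus

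$$
t\big(\tfrac{139}{16}t-8\big)w_a^3 .
$$

This coefficient is nonzero because $0<t\le1/2$. Moreover $\sum_aw_a\epsilon_a=4\varphi$ and $\sum_aw_a^3\epsilon_a=12|\varphi|^2\varphi-8\varphi^{\circ3}$, where $\varphi^{\circ3}$ is the entrywise cube.

As $\ell\to\infty$, $\mathcal L(J)$ thus tends to a nonzero multiple of $\sum_\varphi\varphi^{\circ3}\wedge\varphi$. The $(1,2)$ entry of this matrix is $-168/8^4$. Hence $J\ne0$ for large $\ell$. ∎

## 6. Conclusion

At a small fixed learning rate, a long average of the factors does not recover the ranking that the iterates have found. It inserts a Wishart matrix between users and items. This can reduce a perfect AUC to chance or a rank three model to rank one. Aligning the iterates first restores the usual accuracy of averaging.

The results are local and asymptotic, and their constants depend on the data. We do not claim that the few hundred iterations used in the experiments of [1] reach this regime. We have not treated rank-deficient minimisers, nonlinear rank weightings or decreasing learning rates. When $\ker J$ has dimension at least two, we have located the range of $M$ but not determined $M$ within it.
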